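# Average costs, minimum costs and uniqueness in combined travel forecasting models with stochastic route choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Origin–destination flows in a combined model may respond to the average route cost or to the minimum route cost. These formulations are equivalent under deterministic route choice, but not under stochastic route choice. For gravity demand and separable non-decreasing link costs, a necessary and sufficient condition is derived for an origin–destination cost measure to give a unique solution on every network. The networks that prove necessity have BPR costs, and use either prescribed origin–destination pairs or prescribed route sets. For logit route choice the condition is an exact limit on the number of routes per pair. When the route and destination dispersion parameters are equal, the limit is 5 routes for minimum costs and 34 for average costs. Bounds for probit route choice and small examples with several solutions are also given.

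*Keywords:* Travel forecasting; Combined models; Stochastic assignment; Fixed point; Uniqueness

## 1. Introduction

Travel forecasts are prepared in order to compare scenarios. If a model has several solutions for one scenario, a difference between two forecasts may have nothing to do with the project under study. It is therefore important to know which modeling decisions put uniqueness at risk. One such decision is how the costs of the routes between an origin and a destination (O–D) are reduced to the single number, often called a *skim*, that is passed to the demand model.

Bar-Gera and Boyce (2003) built their fixed point formulation on the flow-weighted average of route costs. They observed that the minimum cost gives an equivalent formulation, since all used routes cost the same at a user equilibrium. The distinction mattered for their algorithm, in which only the average guarantees descent. Their formulation remains meaningful when route proportions come from a logit model (Dial, 1971) or a probit model (Daganzo and Sheffi, 1977), but the two skims then define different models. We ask when each of them has a unique solution.

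The uniqueness theory for stochastic route choice concerns a third skim, the expected minimum perceived cost, or *satisfaction*. For logit this is the logsum. Williams (1977) showed that it is the composite cost consistent with utility maximization, and that weighted averages are not. Following Daganzo (1983), Cantarella (1997) proved uniqueness for fixed point models in which demand is a monotone function of satisfaction; see also Cantarella et al. (2015). Recent formulations, such as the combined model of Kim et al. (2023) and the Markovian model of Yao and Zhang (2026), likewise derive flows from a convex potential. These arguments do not cover average or minimum costs. Indeed, the average cost can fall when a route becomes more expensive. We are not aware of an earlier characterization of uniqueness for either skim.

This paper gives such a characterization for gravity demand and separable non-decreasing link costs. It covers every locally Lipschitz skim that rises by $s$ when all route costs rise by $s$. Consider logit route choice with parameter $\theta$ and gravity demand with parameter $\mu$, and put $\rho=\sqrt{1+4\theta/\mu}$. Uniqueness holds in all models with at most $n$ routes per O–D pair if and only if

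$$
n\le \rho^2\quad\text{(minimum cost)},\qquad 
n\le 1+\frac{\rho-1}{\rho+1}\,e^{2\rho}\quad\text{(average cost)}. \tag{1}
$$

Here the O–D pairs and their route sets are part of the model. Nothing is assumed about the level of congestion or the overlap of routes. The first limit is linear in $\theta/\mu$, while the second grows like $\exp(4\sqrt{\theta/\mu})$.

Bar-Gera and Boyce also remarked that they knew of no practically significant model that uses the extra generality of monotone formulations over convex ones. The models within the limits of Eq. (1) are natural candidates: their loading maps are monotone, but are not gradients.

Section 2 states the model. Section 3 proves that the condition is sufficient, and Section 4 proves that it is necessary. Section 5 evaluates it for logit and probit. Section 6 discusses computation and a uniqueness test for a given solution. Examples follow in Section 7, and conclusions in Section 8.

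## 2. Fixed point formulation with stochastic route choice

Consider a directed network, in which parallel links are allowed. The cost $t_a(f_a)$ of link $a$ is a continuous non-decreasing function of its flow. We call it a BPR function if $t_a(f)=t_a^0+b_af^4$ with $t_a^0,b_a>0$.

Let $W$ be the set of O–D pairs that may carry flow. The trip table is *complete* if $W$ contains every combination of an origin and a destination. Each $w\in W$ has a finite non-empty set $R_w$ of available routes. Route costs are sums of link costs, so route flows $\mathbf h$ determine route costs $\mathbf c=\mathbf C(\mathbf h)$.

Let $D$ be the set of non-negative tables on $W$ with given origin and destination totals, and assume that it contains a strictly positive table. As in Evans (1976), the O–D flows at O–D costs $\mathbf u$ are

$$
\Phi(\mathbf u)=\operatorname{argmin}\Big\{\mathbf u\cdot\mathbf d+\frac1\mu\sum_w d_w(\ln d_w-1):\mathbf d\in D\Big\},\qquad \mu>0. \tag{2}
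$$

The minimizer is the unique table in $D$ of the form $d_{pq}=A_pB_qe^{-\mu u_{pq}}$. Equivalently, $\mathbf u+\mu^{-1}\ln\mathbf d$ is orthogonal to the space of tables with zero totals. Hence $\mathbf d=\Phi(\mathbf u)$ and $\mathbf d'=\Phi(\mathbf u')$ satisfy

$$
(\mathbf d-\mathbf d')\cdot(\mathbf u-\mathbf u')=-\frac1\mu\sum_w(d_w-d'_w)\ln\frac{d_w}{d'_w}. \tag{3}
$$

Let the columns of $Y$ be a basis of that space. By the implicit function theorem $\Phi$ is smooth, and

$$
\Phi'(\mathbf u)=-\mu Y\big(Y^{T}\operatorname{diag}(\mathbf d)^{-1}Y\big)^{-1}Y^{T},\qquad 
\dot{\mathbf d}\cdot\dot{\mathbf u}=-\sum_w\frac{\dot d_w^{\,2}}{\mu d_w}, \tag{4}
$$

where dots denote derivatives along a curve. The uniqueness proofs use only these properties, so they also cover singly constrained models.

Route choice for a pair with $n$ routes is described by a satisfaction function $S:\mathbb R^n\to\mathbb R$. It is concave and twice continuously differentiable, and $S(c+s\mathbf 1)=S(c)+s$. The route proportions are $\gamma(c)=\nabla S(c)$, which we assume to be positive. The matrix $Q(c)=-\nabla^2S(c)$ is positive semidefinite, and $Q\mathbf 1=0$.

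A *skim* is a locally Lipschitz function $U:\mathbb R^n\to\mathbb R$ with $U(c+s\mathbf 1)=U(c)+s$. The main examples are $S$ itself, the average cost $\bar U(c)=\gamma(c)\cdot c$, and the minimum cost $U^*(c)=\min_r c_r$. We call $(S,U)$ a *rule*, and write $\psi=U-S$. Different O–D pairs may use different rules.

The *loading map* $\mathbf H$ takes route costs to route flows:

$$
H_w(\mathbf c)=\Phi_w(\mathbf u)\,\gamma_w(c_w),\qquad \mathbf u=\{U_w(c_w)\}_{w\in W}.
$$

It does not change when the same constant is added to all route costs. A solution of the combined model is a fixed point

$$
\mathbf h=\mathbf H(\mathbf C(\mathbf h)). \tag{5}
$$

At least one solution exists, by Brouwer's theorem.

We call a rule *admissible* if

$$
\big(\nabla U(c)\cdot x-\gamma(c)\cdot x\big)^2\le\frac4\mu\;x\cdot Q(c)x \tag{6}
$$

for every $x\in\mathbb R^n$ and every $c$ at which $U$ is differentiable. The left side measures how differently the skim and the satisfaction react to a cost change $x$. The right side measures the rerouting caused by that change. The condition does not involve the network.

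## 3. Monotone formulations of combined models

**Lemma 1.** *If every O–D pair uses an admissible rule, then for all $\mathbf c,\mathbf c'$,*

$$
(\mathbf c-\mathbf c')\cdot\big(\mathbf H(\mathbf c)-\mathbf H(\mathbf c')\big)\le0. \tag{7}
$$

**Proof.** First consider one rule, and fix $x$. By the theorems of Rademacher and Fubini, for almost every $c$ the skim is differentiable at almost every point of the segment from $c$ to $c+x$. For such $c$, Eq. (6) gives

$$
|\psi(c+x)-\psi(c)|\le\int_0^1\sqrt{(4/\mu)\,x\cdot Q(c+\tau x)x}\;d\tau .
$$

By continuity this holds for all $c$. Applying it to subsegments shows that $\dot\psi^2\le(4/\mu)\,x\cdot Qx$ almost everywhere on every segment $c+\tau x$.

Now let $\mathbf x=\mathbf c-\mathbf c'$, and move along $\mathbf c'+\tau\mathbf x$ for $0\le\tau\le1$. All flows are Lipschitz in $\tau$. Put $q_w=x_w\cdot Q_wx_w$. Since $\gamma_w\cdot x_w=\dot u_w-\dot\psi_w$, for almost every $\tau$ we have

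$$
x_w\cdot\dot h_w=\dot d_w(\dot u_w-\dot\psi_w)-d_wq_w .
$$

Summing over $w$, using Eq. (4) and completing the square gives

$$
\mathbf x\cdot\dot{\mathbf h}=-\sum_w d_w\left[\frac1\mu\Big(\frac{\dot d_w}{d_w}+\frac{\mu\dot\psi_w}{2}\Big)^2+q_w-\frac{\mu\dot\psi_w^2}{4}\right]\le0 .
$$

Integration over $\tau$ proves Eq. (7). □

The step from monotone loading to uniqueness is the usual one (Cantarella, 1997).

**Theorem 1.** *If every O–D pair uses an admissible rule, the model in Eq. (5) has exactly one solution.*

**Proof.** Let $\mathbf h,\mathbf h'$ be solutions, with link flows $\mathbf f,\mathbf f'$ and route costs $\mathbf c,\mathbf c'$. By Lemma 1,

$$
\sum_a\big(t_a(f_a)-t_a(f'_a)\big)(f_a-f'_a)=(\mathbf c-\mathbf c')\cdot(\mathbf h-\mathbf h')\le0 .
$$

Every term on the left is non-negative, so every term vanishes, and $t_a(f_a)=t_a(f'_a)$ for all $a$. Thus $\mathbf c=\mathbf c'$, and $\mathbf h=\mathbf H(\mathbf c)=\mathbf h'$. □

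In a convex formulation the loading minimizes total cost plus a penalty term, as in Eq. (2). The next lemma shows that this is possible essentially only when the skim is the satisfaction.

**Lemma 2.** *Suppose that for some pair $w$ the flow $d_w$ is not constant on $D$ and the function $\psi_w$ is not constant. Then there is no function $E$ such that $\mathbf H(\mathbf c)$ minimizes $\mathbf c\cdot\mathbf h+E(\mathbf h)$ over the feasible route flows for every $\mathbf c$.*

**Proof.** Otherwise the optimal value is a concave function of $\mathbf c$ with the continuous supergradient $\mathbf H$. Then $\mathbf H$ is its gradient, and the Jacobian $\mathbf H'$ is symmetric wherever it exists.

Choose a point at which all skims are differentiable and $\nabla\psi_w\ne0$. Let $\mathbf x$ be supported on $R_w$ with $\nabla\psi_w\cdot x_w\neq0$, and let $\mathbf y$ be the indicator of $R_w$. Then

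$$
\mathbf y\cdot\mathbf H'\mathbf x=\Phi'_{ww}\,\nabla U_w\cdot x_w,\qquad 
\mathbf x\cdot\mathbf H'\mathbf y=\Phi'_{ww}\,\gamma_w\cdot x_w .
$$

Row $w$ of $Y$ is not zero, so $\Phi'_{ww}<0$ by Eq. (4). The two expressions therefore differ. □

## 4. Combined models with several solutions

A failure of monotonicity need not produce a second solution on a given network. We now show that every violation of Eq. (6), however small, does so on some network with BPR costs.

A *block* consists of two origins and two destinations, all with total flow 1, whose four O–D pairs use the same rule. Its loading map is defined without reference to any links.

**Lemma 3.** *If the rule is not admissible, there are rational route cost arrays $\mathbf c,\mathbf c'$ for the block that give different O–D flows and satisfy*

$$
(\mathbf c-\mathbf c')\cdot\big(\mathbf H(\mathbf c)-\mathbf H(\mathbf c')\big)>0 . \tag{8}
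$$

**Proof.** Let Eq. (6) fail at $c^0$ in direction $x$. Put $\beta=\nabla\psi(c^0)\cdot x$ and $q=x\cdot Q(c^0)x$, so that $\mu\beta^2/4>q\ge 0$. Adding a multiple of $\mathbf 1$ to $x$ changes neither $\beta$ nor $q$. We may therefore assume that $\nabla U(c^0)\cdot x=\beta/2$ and $\gamma(c^0)\cdot x=-\beta/2$.

Let $c^\pm=c^0\pm\varepsilon x$. In $\mathbf c$, give costs $c^+$ to the two diagonal pairs of the table and $c^-$ to the other two. In $\mathbf c'$, exchange them. In both cases a pair with costs $c^\pm$ has flow

$$
d^\pm=\frac{e^{-\mu U(c^\pm)}}{e^{-\mu U(c^+)}+e^{-\mu U(c^-)}}=\frac12\mp\frac{\mu\beta\varepsilon}{4}+o(\varepsilon).
$$

The left side of Eq. (8) equals

$$
8\varepsilon\,x\cdot\big(d^+\gamma(c^+)-d^-\gamma(c^-)\big)=8\varepsilon^2\Big(\frac{\mu\beta^2}{4}-q\Big)+o(\varepsilon^2).
$$

For small $\varepsilon>0$ this is positive, and $d^+\neq d^-$. Both properties survive a small perturbation of $\mathbf c$ and $\mathbf c'$ to rational values. □

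It remains to find separable link costs that generate both arrays. We use many copies of the block that share links. The copies are indexed by a product set to prevent unintended routes, a device similar in spirit to the unique path constructions of Hesse (2003).

**Theorem 2.** *Suppose that a rule for $n$ routes is not admissible. Then there is a model on an acyclic network with BPR costs, in which every O–D pair has $n$ routes and uses this rule, that has two solutions with different O–D flows. Either one of the following can be required in addition:*

*(a) for every $w\in W$, the set $R_w$ contains all routes of the network that connect $w$;*

*(b) the trip table is complete and has two destinations.*

**Proof.** Let $J$ be the set of the $4n$ routes of the block. Take $\mathbf c,\mathbf c'$ from Lemma 3, with loadings $\mathbf h,\mathbf h'$. Put $\mathbf x=\mathbf c-\mathbf c'$ and $\mathbf y=\mathbf h-\mathbf h'$. Then $\mathbf x\cdot\mathbf y>0$ and $\mathbf 1\cdot\mathbf y=0$.

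Choose small rational numbers $\xi_r$ with the same sign as $y_r$, and equal to zero if $y_r=0$, such that $(\mathbf x-\boldsymbol\xi)\cdot\mathbf y>0$. For a sufficiently large rational $s$ we can write

$$
x_r-\xi_r+s=\eta k_r\qquad(r\in J), \tag{9}
$$

with $\eta>0$ and positive integers $k_r$. It follows that $\mathbf k\cdot\mathbf h>\mathbf k\cdot\mathbf h'$.

*The network.* Let $K=\sum_rk_r$. Choose a map $\pi:\mathbb Z_K\to J$ that takes each value $r$ exactly $k_r$ times. Make one copy of the block, with its own origins and destinations, for every $z\in(\mathbb Z_K)^K$. Let $W$ consist of the four pairs of every copy, and write $|z|$ for the sum of the coordinates of $z$.

For $\ell=1,\dots,K$, an *$\ell$-line* is a set of $K$ copies that agree in all coordinates except the $\ell$th. Create one *shared link* of level $\ell$, with its own two end nodes, for each $\ell$-line.

Route $r$ of copy $z$ visits, in increasing order, the levels $\ell$ with $\pi(|z|+\ell)=r$. At each of them it uses the shared link of the $\ell$-line through $z$. These $k_r$ links are joined to each other, to the origin and to the destination by $k_r+1$ new *private links*. The network is acyclic, because private links lead only to higher levels or to destinations.

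On an $\ell$-line, $|z|$ takes every value once. Each shared link is therefore used by exactly one route from each copy on its line, and exactly $k_r$ of these routes are of type $r$. If every copy carries $\mathbf h$, each shared link has flow $\mathbf k\cdot\mathbf h$. If every copy carries $\mathbf h'$, it has flow $\mathbf k\cdot\mathbf h'$.

*The link costs.* For shared links, and for private links of routes of type $r$, set respectively

$$
b_a=\frac{\eta}{(\mathbf k\cdot\mathbf h)^4-(\mathbf k\cdot\mathbf h')^4},\qquad 
b_a=\frac{\xi_r}{(k_r+1)\big(h_r^4-(h'_r)^4\big)} .
$$

If $y_r=0$, replace the second value by 1. All these coefficients are positive. By Eq. (9), the cost of a route of type $r$ under $\mathbf h$ minus its cost under $\mathbf h'$ is $\eta k_r+\xi_r=x_r+s$.

Set $t_a^0=1$ on every link except the first link of each route. On that link, choose $t_a^0$ so that the route costs $c'_r+M$ under $\mathbf h'$, where $M$ is one constant large enough to make all these values positive. The route then costs $c_r+M+s$ under $\mathbf h$. Common constants do not affect the loading, so both flow patterns solve Eq. (5).

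*Property (a).* Take any route of the network from an origin of copy $z$ to a destination of copy $z$. It alternates between private and shared links, and each private link belongs to one copy. Across a shared link of level $\ell$, only coordinate $\ell$ of that copy can change. Levels increase along the route, so a changed coordinate is never restored. Hence all private links of the route belong to $z$. Since a shared link serves only one designated route of $z$, the route is a designated one.

*Property (b).* Merge the first destinations of all copies, and likewise the second destinations, keeping the designated route sets. The table is now complete, with destination totals $K^K$. Both tables still have the gravity form, since all copies have the same balancing factors. □

## 5. Average costs and minimum costs

By Theorems 1 and 2, a rule guarantees uniqueness in every model exactly when it is admissible. We now evaluate this condition for $n\ge2$ routes. A rule for a single route is always admissible.

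**Lemma 4.** *The average cost is admissible iff $\mu\,c\cdot Q(c)c\le4$ for all $c$.*

**Proof.** We have $\nabla\bar U-\gamma=-Qc$. The Cauchy–Schwarz inequality gives $(c\cdot Qx)^2\le(c\cdot Qc)(x\cdot Qx)$, with equality at $x=c$. □

Consider first logit route choice with $\theta>0$ and fixed weights $\omega_r>0$,

$$
S(c)=-\frac1\theta\ln\sum_r\omega_re^{-\theta c_r}. \tag{10}
$$

The weights allow for flow-independent overlap corrections, as in the path size logit (Ben-Akiva and Bierlaire, 1999). Here $x\cdot Qx=\theta\operatorname{Var}(x)$, where moments are taken with respect to $\gamma$. Define

$$
\nu=\frac{\sum_r\omega_r}{\min_r\omega_r},\qquad \rho=\sqrt{1+4\theta/\mu}.
$$

For equal weights $\nu=n$. In that case the quantity to be bounded in Lemma 4 is proportional to the variance of $-\ln\gamma_r$. Reeb and Wolf (2015, Theorem 8) showed that this variance is largest when one probability is large and all others are equal. The argument below uses the same two-level configuration, and also covers unequal weights.

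**Theorem 3.** *For the logit model in Eq. (10):*

*(a) the minimum cost is admissible iff $\nu\le\rho^2$;*

*(b) the average cost is admissible iff $\nu\le1+e^{2\rho}(\rho-1)/(\rho+1)$.*

**Proof.** (a) The minimum is differentiable exactly where the cheapest route $j$ is unique. Let $\mathbf 1_j$ be the indicator of that route. Then

$$
\nabla\psi\cdot x=x_j-\gamma\cdot x=\operatorname{Cov}(\mathbf 1_j/\gamma_j,\,x),\qquad \operatorname{Var}(\mathbf 1_j/\gamma_j)=1/\gamma_j-1 .
$$

By the Cauchy–Schwarz inequality, which is tight at $x=\mathbf 1_j$, Eq. (6) holds at $c$ iff $1/\gamma_j\le\rho^2$. Since $j$ is cheapest, $1/\gamma_j\le\sum_r\omega_r/\omega_j\le\nu$. The value $\nu$ is approached when all costs are nearly equal and a route of least weight is cheapest.

(b) Put $X_r=\theta(c_r-\min c)\ge0$. By Lemma 4, the condition is that $\operatorname{Var}(X)\le\rho^2-1$ for all $c$. Define

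$$
g(s)=e^{-s}\big[(s-\rho+1)^2-(\rho^2-1)\big].
$$

Then $g'(s)=e^{-s}s(2\rho-s)$. The maximum of $g$ on $[0,\infty)$ is therefore $g(2\rho)=2(\rho+1)e^{-2\rho}$, while $g(0)=-2(\rho-1)$.

The variance of $X$ is at most its mean squared deviation from $\rho-1$. If $j$ is a cheapest route, it follows that

$$
\Big(\sum_r\omega_re^{-X_r}\Big)\big(\operatorname{Var}(X)-\rho^2+1\big)\le\sum_r\omega_rg(X_r)\le\omega_j\big[g(0)+(\nu-1)g(2\rho)\big].
$$

The last expression is non-positive under the stated bound on $\nu$.

If the bound fails, define $s$ by $(\nu-1)e^{-s}=(\rho-1)/(\rho+1)$, so that $s>2\rho$. Let $X=0$ on one route of least weight and $X=s$ on the others. The others have total share $(\rho-1)/(2\rho)$. Hence

$$
\operatorname{Var}(X)=\frac{(\rho^2-1)s^2}{4\rho^2}>\rho^2-1 .\qquad\square
$$

The difference between the two skims is not peculiar to logit. In the probit model $S(c)=\mathbb E\min_r(c_r+\epsilon_r)$, where $\epsilon$ is normal with mean zero and non-singular covariance $\Sigma$. The proof of part (a) below treats near and distant boundaries of the choice regions separately, in the manner of Gaussian perimeter estimates (Nazarov, 2003).

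**Theorem 4.** *Consider the probit model with all error variances at most $\sigma^2$.*

*(a) The average cost is admissible if $\mu\sigma(\ln n)^{3/2}\le1/2$, whatever the correlations.*

*(b) There is an absolute constant $C_0$ such that, for $\Sigma=\sigma^2I$, the average cost is not admissible if $\mu\sigma(\ln n)^{3/2}>C_0$.*

*(c) For $\Sigma=\sigma^2I$, the minimum cost is not admissible if $\mu\sigma(n-1)^2>4n\sqrt{2\ln n}$.*

**Proof.** For $i\ne j$ put

$$
q_{ij}=\partial\gamma_i/\partial c_j\ge0,\qquad \sigma_{ij}^2=\operatorname{Var}(\epsilon_i-\epsilon_j),\qquad z_{ij}=(c_i-c_j)/\sigma_{ij},
$$

where the variance now refers to the errors. Since $Q$ is symmetric and $Q\mathbf 1=0$, we have $x\cdot Qx=\sum_{i<j}q_{ij}(x_i-x_j)^2$.

Raising $c_j$ by $\delta$ moves a traveler to route $i$ only if $0\le(c_i+\epsilon_i)-(c_j+\epsilon_j)\le\delta$. With $\varphi$ the standard normal density, this gives

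$$
q_{ij}\le\varphi(z_{ij})/\sigma_{ij}. \tag{11}
$$

Let $R$ be the chosen route. Differentiating the normal density gives $\Sigma\nabla\gamma_i=\mathbb E[\epsilon\,1_{\{R=i\}}]$. Taking the $i$th component and summing over $i$,

$$
\sum_{i<j}q_{ij}\sigma_{ij}^2=\operatorname{tr}(\Sigma Q)=-\mathbb E\,\epsilon_R\le\mathbb E\max_r(-\epsilon_r)\le\sigma\sqrt{2\ln n}. \tag{12}
$$

The last step is the standard bound for the maximum of $n$ centered normal variables.

(a) Let $T=\sqrt{4\ln n}$. Since $T>\sqrt2$, the function $z^2\varphi(z)$ decreases for $z\ge T$. In the sum $c\cdot Qc=\sum_{i<j}q_{ij}\sigma_{ij}^2z_{ij}^2$, bound the terms with $|z_{ij}|\le T$ by Eq. (12). Bound the others by Eq. (11) and $\sigma_{ij}\le2\sigma$. Then

$$
c\cdot Qc\le T^2\sigma\sqrt{2\ln n}+n^2\sigma T^2\varphi(T)
=4\sigma\ln n\Big(\sqrt{2\ln n}+\frac1{\sqrt{2\pi}}\Big)\le8\sigma(\ln n)^{3/2},
$$

and Lemma 4 applies.

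(b) For large $n$, give cost 0 to the first $m=\lceil\sqrt n\rceil$ routes and cost $\Delta$ to the rest. Let $G=\min_{r\le m}\epsilon_r-\min_{r>m}\epsilon_r$, with density $p_G$. The second group has share $\Pr(G>\Delta)$, so $c\cdot Qc=\Delta^2p_G(\Delta)$.

If $M_k$ is the maximum of $k$ independent standard normal variables, then $\sqrt{2\ln k}\,(M_k-a_k)$ converges in distribution for constants $a_k\sim\sqrt{2\ln k}$ (Leadbetter et al., 1983, Theorem 1.5.3). Thus $G$ lies, with probability at least $1/2$, in an interval of length $O(\sigma/\sqrt{\ln n})$ whose center is asymptotic to $(\sqrt2-1)\sigma\sqrt{\ln n}$.

At some $\Delta$ in this interval, $\Delta^2p_G(\Delta)$ is therefore at least a positive absolute constant times $\sigma(\ln n)^{3/2}$. For each of the finitely many remaining $n$, the supremum of $c\cdot Qc$ is a positive multiple of $\sigma$. Lemma 4 completes the argument.

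(c) At equal costs all $q_{ij}$ have a common value $q$, and Eq. (12) gives $qn(n-1)\sigma\le\sqrt{2\ln n}$. For $x=\mathbf 1_1$,

$$
x\cdot Qx=q(n-1)\le\frac{\sqrt{2\ln n}}{n\sigma},\qquad x_1-\gamma\cdot x=1-\frac1n .
$$

Under the stated inequality, Eq. (6) fails once route 1 is made slightly cheaper than the others. □

Errors generated on links can make $\Sigma$ singular. Uniqueness under the condition in (a) still holds, provided all $\sigma_{ij}>0$. Indeed, the loading map is then continuous, and it is the pointwise limit as $\delta\to0$ of the loading maps for $(1-\delta)\Sigma+\delta\sigma^2I$. It therefore satisfies Eq. (7), and the proof of Theorem 1 applies.

## 6. Computing and testing a solution

The limits of Section 5 guard against the worst possible costs. When they are exceeded, uniqueness can sometimes be established from one solution $\mathbf h^*$. Stars in this section refer to that solution.

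**Lemma 5.** *Suppose that all pairs use average costs and logit models with parameter $\theta$. Suppose that for every pair $w$ and every $y>0$,*

$$
\ln\sum_{r\in R_w}\gamma^*_r\,e^{-\theta(y-1)(c^*_r-u^*_w)}\le\frac\theta\mu\,(y-1)\ln y. \tag{13}
$$

*Then Eq. (7) holds for $\mathbf c'=\mathbf c^*$ and every $\mathbf c$.*

**Proof.** Fix a pair and omit its index. Let $y=d/d^*$ and $I=\sum_r\gamma_r\ln(\gamma_r/\gamma_r^*)$. By the logit formula and the non-negativity of relative entropy,

$$
\theta(\gamma-\gamma^*)\cdot(c-c^*)=-\sum_r(\gamma_r-\gamma^*_r)\ln(\gamma_r/\gamma_r^*)\le-I .
$$

Write $h-h^*=(d-d^*)\gamma+d^*(\gamma-\gamma^*)$. Since $u=\gamma\cdot c$,

$$
(c-c^*)\cdot(h-h^*)\le(d-d^*)(u-u^*)+\frac{d^*}{\theta}\Big[-\theta(y-1)(\gamma\cdot c^*-u^*)-I\Big].
$$

By Jensen's inequality, the bracket is at most the left side of Eq. (13). The last term is thus at most $\mu^{-1}(d-d^*)\ln(d/d^*)$. Summing over pairs and using Eq. (3) proves the claim. □

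Eq. (13) is a condition in one variable for each pair, and does not involve the link cost functions. It holds automatically unless $-\mu(\max c_w^*-u_w^*)<\ln y<\mu(u_w^*-\min c_w^*)$.

The following consequence uses the standard descent argument for successive averages with monotone loading (cf. Cantarella, 1997).

**Theorem 5.** *Suppose that all rules are admissible, or that a solution satisfies the assumptions of Lemma 5. Then the solution $\mathbf h^*$ is unique. Moreover, the iteration*

$$
\mathbf h^{k+1}=(1-\lambda_k)\mathbf h^k+\lambda_k\mathbf H(\mathbf C(\mathbf h^k))
$$

*converges to $\mathbf h^*$ from every feasible start, if $0<\lambda_k\le1$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.*

**Proof.** In both cases Eq. (7) holds with $\mathbf c'=\mathbf c^*$, which is all that the proof of Theorem 1 requires. Let

$$
V(\mathbf h)=\sum_a\int_{f_a^*}^{f_a}\big(t_a(s)-t_a(f_a^*)\big)\,ds .
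$$

Its gradient is $\mathbf C(\mathbf h)-\mathbf c^*$, which is uniformly continuous on the feasible set. Also $0\le V(\mathbf h)\le(\mathbf C(\mathbf h)-\mathbf c^*)\cdot(\mathbf h-\mathbf h^*)$. Together with Eq. (7), these facts give

$$
V(\mathbf h^{k+1})\le(1-\lambda_k)V(\mathbf h^k)+o(\lambda_k),
$$

so $V(\mathbf h^k)\to0$. Since $V(\mathbf h)=0$ implies $\mathbf C(\mathbf h)=\mathbf c^*$, compactness gives $\mathbf C(\mathbf h^k)\to\mathbf c^*$. The loadings therefore converge to $\mathbf h^*$, and so do their averages $\mathbf h^k$. □

## 7. Numerical examples

Table 1 evaluates Theorem 3 for equal weights.

**Table 1.** Largest number of routes per O–D pair that guarantees a unique solution

| $\theta/\mu$ | 0.5 | 1 | 2 | 6 | 12 |
|---|---|---|---|---|---|
| Minimum cost | 3 | 5 | 9 | 25 | 49 |
| Average cost | 9 | 34 | 202 | 14,685 | 901,954 |

The networks of Theorem 2 are very large, but several solutions also occur on small ones. The examples below use equal weights and a complete $2\times2$ table with equal totals. All routes are available, and some links have constant costs.

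**Minimum costs.** Each origin has its own two bridges, all with the same BPR function. From the end of bridge $i$, there are $m$ links of constant cost $10+\Delta$ to destination $i$, and one link of constant cost 10 to the other destination. Every pair has $n=m+1$ routes.

Suppose that bridge 1 costs $s$ more than bridge 2 at the first origin, where $|s|\le\Delta$, and that the two costs are exchanged at the second origin. With minimum costs, the first origin sends the share $\delta(s)=1/(1+e^{-\mu s})$ to destination 1. Put $M=me^{-\theta\Delta}$ and $P(s)=M/(M+e^{\theta s})$. The share of this origin's flow on bridge 1 is

$$
F(s)=\delta(s)P(s)+\big(1-\delta(s)\big)\big(1-P(-s)\big),
$$

so that

$$
F(0)=\frac12,\qquad F'(0)=\frac{\mu(M^2-1)-4\theta M}{4(M+1)^2}.
$$

If $m-1/m>4\theta/\mu$, we can choose $\Delta>0$ and then $s\in(0,\Delta)$ small enough that $F(s)>1/2$. A suitable positive BPR coefficient then produces exactly the cost difference $s$. This state, its mirror image and the symmetric state are three solutions. The requirement on $m$ holds whenever $n\ge\rho^2+1$, so this network attains the limit of Theorem 3(a) to within one route. For $\theta=\mu$, six routes suffice.

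For a case with moderate congestion, let $\theta=\mu=(\ln2)/5$ per minute, $m=16$ and $\Delta=5$ min. Let all totals be 2550 trips/h, and let the bridge cost be $10+5f^4/(1410^4-1140^4)$. Bridge flows of 1410 and 1140 give delays of 8.73 and 3.73 min. The first origin then sends 1700 trips to destination 1 and 850 to destination 2, and bridge 1 receives

$$
1700\cdot\tfrac45+850\cdot\tfrac1{17}=1410 .
$$

The following three tables are therefore all solutions:

$$
\begin{pmatrix}1700&850\\850&1700\end{pmatrix},\qquad
\begin{pmatrix}1275&1275\\1275&1275\end{pmatrix},\qquad
\begin{pmatrix}850&1700\\1700&850\end{pmatrix}.
$$

With average costs the same network has exactly one solution, since $17\le34$.

**Average costs.** Keep these values of $\theta$ and $\mu$, and let all totals be 3000 trips/h. Give each pair a separate subnetwork with a direct link of cost 20 min and 512 other routes. These share one congested link and then pass nine successive two-way splits. Each costs $59\tfrac13+\tfrac23(f/400)^4$ min, where $f$ is their total flow.

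A pair with 2400 trips is in equilibrium when 800 of them use the indirect routes, at 70 min. Its average cost is $36\tfrac23$ min. A pair with 600 trips is in equilibrium when 400 use the indirect routes, at 60 min. Its average cost is $46\tfrac23$ min.

The 10 min difference supports exactly the ratio $2400:600$ in the gravity model. Placing the heavy flows on either diagonal of the table thus gives a solution. In this example congestion lowers the average cost, by driving travelers off poor routes.

## 8. Conclusions and future research

Under stochastic route choice, the choice between average and minimum O–D costs affects whether a combined model defines a single forecast. For gravity demand and separable non-decreasing link costs, Eq. (6) identifies exactly the rules that guarantee uniqueness in every model. The satisfaction always qualifies. For logit, minimum and average costs qualify up to the limits in Eq. (1), and the limit for averages grows much faster with $\theta/\mu$. This gives a further reason, unrelated to descent, for the preference of Bar-Gera and Boyce (2003) for average costs.

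Theorem 2 provides either unrestricted route sets or a complete trip table, but not both at once. For minimum costs with equal logit weights, Section 7 shows that requiring both changes the limit by at most one route. For average costs the exact limit under both requirements remains open. So do the exact limits for probit, and the improvement that is possible when congestion delays are bounded.

## References

Bar-Gera, H., Boyce, D., 2003. Origin-based algorithms for combined travel forecasting models. *Transportation Research Part B* 37, 405–422.

Ben-Akiva, M., Bierlaire, M., 1999. Discrete choice methods and their applications to short term travel decisions. In: Hall, R.W. (Ed.), *Handbook of Transportation Science*. Kluwer, Boston, pp. 5–33.

Cantarella, G.E., 1997. A general fixed-point approach to multimode multi-user equilibrium assignment with elastic demand. *Transportation Science* 31, 107–128.

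Cantarella, G.E., Cartenì, A., de Luca, S., 2015. Stochastic equilibrium assignment with variable demand: theoretical and implementation issues. *European Journal of Operational Research* 241, 330–347.

Daganzo, C.F., 1983. Stochastic network equilibrium with multiple vehicle types and asymmetric, indefinite link cost Jacobians. *Transportation Science* 17, 282–300.

Daganzo, C.F., Sheffi, Y., 1977. On stochastic models of traffic assignment. *Transportation Science* 11, 253–274.

Dial, R.B., 1971. A probabilistic multipath traffic assignment model which obviates path enumeration. *Transportation Research* 5, 83–111.

Evans, S.P., 1976. Derivation and analysis of some models for combining trip distribution and assignment. *Transportation Research* 10, 37–57.

Hesse, W., 2003. Directed graphs requiring large numbers of shortcuts. In: *Proceedings of the 14th ACM–SIAM Symposium on Discrete Algorithms*, pp. 665–669.

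Kim, Y., Samaranayake, S., Wischik, D., 2023. A combined convex model for travel demand forecasting with hierarchical extended logit model. arXiv:2308.01817.

Leadbetter, M.R., Lindgren, G., Rootzén, H., 1983. *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

Nazarov, F., 2003. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807. Springer, Berlin, pp. 169–187.

Reeb, D., Wolf, M.M., 2015. Tight bound on relative entropy by entropy difference. *IEEE Transactions on Information Theory* 61, 1458–1473. arXiv:1304.0036.

Williams, H.C.W.L., 1977. On the formation of travel demand models and economic evaluation measures of user benefit. *Environment and Planning A* 9, 285–344.

Yao, R., Zhang, K., 2026. Perturbed utility Markovian traffic equilibrium: theory and computation. arXiv:2607.09568.
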